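# Signal Limits of Separable Convex Penalties for Longitudinal Models with Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying effects are commonly selected by least squares with one convex penalty per coefficient function. We determine how weak an effect such estimators can recover. The model has $n$ observations, $p$ Gaussian baseline covariates with largest absolute correlation $\rho$, uniform visit times, independent standard Gaussian errors, and coefficients of Hölder smoothness $r\ge2$. Penalties are even and may depend on the visit times and their own covariate, but not on the responses or the other sampled covariates. When the number of subjects exceeds $p$ by a diverging amount, every such estimator needs signals of order $\rho\,n^{-r/(2r+1)}$, even with only two varying effects. Under bounded sparsity, bounded eigenvalues, irrepresentability and $p\le\sqrt n$, the optimal signal order within this class is
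$$\rho\,n^{-r/(2r+1)}+\big(\sqrt{\log p}/n\big)^{2r/(4r+1)},$$
and a two-band group penalty attains it. Unrestricted procedures need only the second term. The beta-min order of TV-Select is therefore optimal for the whole class at fixed nonzero correlation, although it is not minimax. In a balanced design, the lower bound survives oracle choice among polynomially many common penalties, provided the number of varying effects is a sufficiently large constant.

## 1 Introduction

Repeated measurements make it possible to ask whether a regression effect changes during follow-up. Varying-coefficient models give this question a nonparametric form (Hastie and Tibshirani, 1993). The usual answer is to penalize each coefficient function and report the functions that remain nonzero. Examples include the Group-Lasso (Yuan and Lin, 2006), component selection (Lin and Zhang, 2006), and sparsity-smoothness penalties (Meier et al., 2009).

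Lu et al. (2026) combine a group penalty with a roughness penalty in TV-Select. Their Theorem 2 recovers the varying set when each spline block exceeds a multiple of $A_n\{(q+\log p)/n\}^{1/2}$, where $q$ is the block dimension and $A_n\to\infty$. Balancing this against the approximation error $q^{-r}$ gives the order $n^{-r/(2r+1)}$, apart from $A_n$. This is the rate for estimating one curve; see Klopp and Pensky (2015) for minimax estimation in sparse varying-coefficient models.

Deciding whether a curve is zero is easier than estimating it. The testing rate $n^{-2r/(4r+1)}$ (Ingster, 1993) governs selection in Gaussian sequence models, up to logarithms (Ingster and Stepanova, 2014; Butucea et al., 2023). For orthogonal designs, a finely calibrated group penalty detects blocks far below the estimation error (Kolar et al., 2011). One might therefore expect a better basis, penalty or tuning rule to improve the TV-Select condition.

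The closest negative results address other losses. Zhang et al. (2017) bound the prediction error of coordinate-separable estimators on a constructed design. Bellec (2018) bounds prediction error for seminorm penalties, including data-driven tuning. Celentano and Montanari (2022) establish an estimation gap for convex penalties in proportional dimension. None of these gives a selection boundary for function-valued blocks. Our hard signals use cancellation between correlated covariates, a known weakness of marginal regression (Genovese et al., 2012).

We show that every separable convex estimator inherits this weakness for sufficiently diffuse signals. The main tool is a finite-sample inequality, valid for any design, that bounds the selection probability by twice the power of a marginal test. Its proof represents the residual vector as an average of two Gaussian vectors, using a known property of Lipschitz maps (Song, 2026, Lemma 2.4). Under the conditions of Section 3, we obtain the optimal signal order of the class for each covariance matrix, and we construct a penalty that attains it.

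Section 2 defines the model and the estimators. Section 3 gives the lower and upper bounds, Section 4 treats data-driven tuning, and Section 5 concludes. Proofs follow the references.

## 2 Methodology

### 2.1 Longitudinal Model

There are $N$ subjects with a fixed number $m$ of visits each, and $n=Nm$. We observe
$$y_{ij}=\beta_0+\sum_{k=1}^p x_{ik}\{\mu_k+g_k(t_{ij})\}+\varepsilon_{ij},\qquad \int_0^1g_k=0,$$
where $p\ge2$. The errors are independent $N(0,1)$ variables, independent of the design. The target is $S=\{k:g_k\not\equiv0\}$.

Fix $r\ge2$ and $L>0$, and put $r_0=\lceil r\rceil-1$. The Hölder ball consists of functions whose derivatives of orders $0,\dots,r_0$ are bounded by $L$ and whose $r_0$th derivative is $(r-r_0)$-Hölder with constant $L$. Let $\mathcal G(s,\delta)$ contain all configurations with $|S|\le s$ in which each nonzero $g_k$ belongs to this ball and satisfies $\|g_k\|_{L_2}\ge\delta$. The constant effects are unrestricted. Define
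$$\mathcal R(\widehat S;s,\delta)=\sup_{\mathcal G(s,\delta)}\Pr(\widehat S\ne S),$$
and write $\Pr_0$ for probability when $S=\emptyset$.

### 2.2 Separable Convex Estimators

Let $\bar X=[\mathbf 1,X]$ be the stacked constant-effect design, and let $M$ project onto the orthogonal complement of its columns. Let $Z_kg\in\mathbb R^n$ have entries $x_{ik}g(t_{ij})$. A *separable convex estimator* is a measurable choice of
$$\hat g\in\operatorname*{argmin}_{g_1,\dots,g_p}\ \frac12\Big\|M\Big(y-\sum_kZ_kg_k\Big)\Big\|^2+\sum_kJ_k(g_k),\qquad \widehat S=\{k:\hat g_k\not\equiv0\}.\tag{1}$$
Each $J_k$ maps centered functions to $[0,\infty]$, is convex and even, and vanishes exactly at zero. We consider penalties for which a minimizer exists.

Infinite values encode the working space, whose dimension is unrestricted. TV-Select takes $J_k=n\lambda_1\|\theta\|+n\lambda_2\theta^\top\Omega\theta$ on a spline space with $L_2$-orthonormal coordinates $\theta$. Empirical-norm, Sobolev-norm and kernel penalties are also included.

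Associate with $J_k$ the closed convex set
$$K_k=\{e\in\mathbb R^n:\langle e,Z_kg\rangle\le J_k(g)\text{ for all }g\}.$$
If $\hat g_k=0$, the residual in (1) belongs to $K_k$. To see this, replace $\hat g_k$ by $ug$, use $J_k(ug)\le uJ_k(g)$, and let $u\downarrow0$. In particular, for every fixed design,
$$\Pr(M\varepsilon\notin K_k)\le{\Pr}_0(\widehat S\ne\emptyset).\tag{2}$$

### 2.3 A Two-Band Selection Estimator

Take nested spaces $\mathcal V_1\subset\mathcal V$ of centered piecewise polynomials of degree at most $r_0$ on dyadic partitions, with dimensions
$$q_1\asymp n^{1/(2r+1)},\qquad q=q_1+q_2\asymp(n^2/\log p)^{1/(4r+1)}.$$
Split $g\in\mathcal V$ into its $L_2$ projection $g^{(1)}$ on $\mathcal V_1$ and the remainder $g^{(2)}$. The two-band estimator uses $J_k=\infty$ outside $\mathcal V$ and
$$J_k(g)=\sqrt n\sum_{b=1}^2\omega_b\|g^{(b)}\|_{L_2},\qquad \omega_b^2=q_b+C_1\Delta_b,\qquad \Delta_b=\rho^2q_1+\sqrt{q_b\log p}.\tag{3}$$
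Here $\rho$ is the largest covariate correlation, defined below, and $C_1$ is a large constant. Smoothness limits the signal energy in the second band. Its threshold can therefore stay close to the noise level even when other varying effects are strong.

## 3 Asymptotic Properties

Throughout, put $\delta_n=(\sqrt{\log p}/n)^{2r/(4r+1)}$.

### 3.1 Assumptions

**Assumption 1 (Baseline design).** The vectors $x_i$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The visit times are independent, uniform on $[0,1]$, and independent of the covariates. Write $\rho=\max_{j\ne k}|\Sigma_{jk}|$, which may depend on $n$.

**Assumption 2 (Penalty calibration).** The penalty $J_k$ may depend on the visit times, the $k$th covariate column, and nonrandom quantities such as $n,r,L,\Sigma$. It does not depend on the responses or the other covariate columns.

**Assumption 3 (Growth and irrepresentability).** The sparsity bound $s\ge2$ is fixed and $p\le\sqrt n$. For fixed $\kappa\ge1$ and $\eta\in(0,1)$, the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and
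$$\chi:=\max_{|A|\le s,\ k\notin A}\|\Sigma_{AA}^{-1}\Sigma_{Ak}\|_1\le1-\eta.$$

**Remark 1 (Scope of the conditions).** Assumption 1 includes the design of Scenario A in Lu et al. (2026). Their covariance $\Sigma_{jk}=\rho^{|j-k|}$ has bounded eigenvalues and $\chi\le2\rho/(1+\rho^2)<1$ for fixed $\rho<1$. Indeed, only the nearest members of $A$ on either side of $k$ enter the regression. At distances $u$ and $v$, their coefficients sum to $(\rho^u+\rho^v)/(1+\rho^{u+v})$. Theorems 1 and 2 do not use Assumption 3.

### 3.2 Main Results

**Theorem 1 (Comparison with a marginal test).** *Fix any design and any separable convex estimator, whose penalties may depend on the entire design. Suppose*
$$y=\bar X\mu+Fa+\varepsilon,\qquad F\in\mathbb R^{n\times d},\qquad\|F\|_{\rm op}^2\le\tfrac12,$$
*where $a$ is uniform on $[-1,1]^d$ and independent of $\varepsilon$. Let $M'$ project onto the orthogonal complement of any subspace of $\operatorname{col}(\bar X)$. With an independent $W\sim N(0,I_d)$,*
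$$\Pr(k\in\widehat S)\le2\Pr\{M'(\varepsilon+\sqrt2FW)\notin K_k\}.\tag{4}$$
*In particular, if $F^\top MZ_kg=0$ for all $g$, then $\Pr(k\in\widehat S)\le2\Pr_0(\widehat S\ne\emptyset)$.*

The right side of (4) contains no adjustment for the other varying effects. The condition on $F$ limits the signal in each direction, but the total energy can grow in proportion to $d$. A signal of this kind that is marginally uncorrelated with block $k$ gives power at most twice the false-selection probability.

**Theorem 2 (Necessary signal strength).** *Suppose Assumptions 1 and 2 hold, $\rho>0$, and $N-p\to\infty$. There is $c=c(r,L)>0$ with the following property. For every separable convex estimator, some configuration in $\mathcal G(2,c\rho n^{-r/(2r+1)})$ has an index $k\in S$ with*
$$\Pr(k\in\widehat S)\le2{\Pr}_0(\widehat S\ne\emptyset)+o(1).$$
*The remainder is uniform over the penalties and $\Sigma$. Consequently,*
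$$\mathcal R(\widehat S;2,c\rho n^{-r/(2r+1)})\ge\tfrac13-o(1).$$

Theorem 2 applies both to $p=2$ and to the ratio $p=N/2$ used in the TV-Select simulations. The error is an omission, so refitting or pruning the selected set cannot repair it.

**Theorem 3 (Selection by the two-band estimator).** *Under Assumptions 1 and 3, for every $\alpha\in(0,1)$ there are constants $C_1,C$ such that the estimator (3) satisfies*
$$\mathcal R\big(\widehat S;s,\ C\{\rho n^{-r/(2r+1)}+\delta_n\}\big)\le\alpha$$
*for all large $n$. The constants depend only on $(\alpha,r,L,m,s,\kappa,\eta)$.*

The next statement supplies the unrestricted benchmark. Its rate and proof method are classical (Ingster, 1993; Ingster and Stepanova, 2014). We verify it in the present model.

**Proposition 1 (Unrestricted benchmark).** *Under Assumptions 1 and 3, there are $c,C>0$ such that, for large $n$, every procedure has $\mathcal R(\widehat S;s,c\delta_n)\ge1/3$, while penalized best-subset selection has $\mathcal R(\widehat S;s,C\delta_n)\le1/4$.*

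Let $\delta_{\rm all}$ be the infimum of the values $\delta$ at which some procedure has risk at most $1/4$. Define $\delta_{\rm sep}$ in the same way for separable convex estimators satisfying Assumption 2. Theorems 2 and 3 and Proposition 1 give the following conclusion.

**Corollary 1 (Optimal signal order).** *Under Assumptions 1 and 3,*
$$\delta_{\rm sep}\asymp\rho\,n^{-r/(2r+1)}+\delta_n,\qquad\delta_{\rm all}\asymp\delta_n.$$

At fixed nonzero correlation, only the factor $A_n$ can be removed from the order of the TV-Select condition within this class. For $r=2$, the two exponents are $2/5$ and $4/9$. Separable convex estimators attain the minimax order if and only if
$$\rho\lesssim n^{-r/\{(2r+1)(4r+1)\}}(\log p)^{r/(4r+1)}.$$

## 4 Data-Driven Tuning

Assumption 2 excludes tuning by EBIC or cross-validation. The following example shows that such tuning need not help.

### 4.1 Data Design

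Divide the times $(l-\frac12)/T$, $l=1,\dots,T$, into schedules of $m$ visits. Assign a cohort of $p+1$ subjects to each schedule, so that $n=T(p+1)$. Take $T\asymp n^{2/5}$ and $p\asymp n^{3/5}$.

Within every cohort, the covariates have empirical mean zero and empirical second-moment matrix $\Sigma$. This matrix has unit diagonal and $\Sigma_{2l-1,2l}=\Sigma_{2l,2l-1}=\rho$ for $l=1,\dots,s$. All other entries vanish. Both $s$ and $\rho\in(0,1)$ are fixed. The varying set will be $S=\{1,\dots,2s\}$, so inactive covariates are exactly orthogonal to active ones.

### 4.2 Main Results

**Theorem 4 (Failure under oracle tuning).** *Consider this design and either list below, fixed independently of the responses. For large $n$, some configuration in $\mathcal G(2s,c\rho n^{-r/(2r+1)})$, with $c=c(r,L)>0$, satisfies the corresponding bound.*

*(a) Take $L_n$ penalties as in Section 2.2, each applied identically to all covariates. The probability that at least one of them selects $S$ is at most*
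$$2L_n\{s/(p-2s)\}^{s}.$$

*(b) Take $L_n$ choices of spline space and roughness parameter $\lambda_2$ for TV-Select, each with full-column-rank profiled blocks. The probability that at least one choice selects $S$ for some $\lambda_1>0$ is at most*
$$2L_n\{2sT/(p-s)\}^{s}.$$

Both bounds vanish if $L_n\le n^A$ and $s>5A$. Part (b) covers the entire $\lambda_1$ path, and hence any data-derived grid on it. For a fixed number of spline and roughness choices, as in Lu et al. (2026), one correlated pair suffices.

## 5 Conclusion

Under Assumptions 1–3, separable convex penalties pay an additional signal cost of order $\rho n^{-r/(2r+1)}$, and the two-band penalty shows that this order is exact. The lower bounds use independent Gaussian errors, so they also apply to any larger error class. The upper bounds use independent errors of known variance and known smoothness.

We do not give lower bounds for nonconvex penalties, penalties that couple covariates, general response-dependent weights, or thresholding of a deliberately nonsparse fit. Extending Theorem 3 to unknown within-subject covariance remains open.

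## Proofs

### Notation

Constants $c,C$ may change from line to line. Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$, and set
$$\phi_l(t)=\sqrt d\,\phi(dt-l+1),\qquad l=1,\dots,d.$$
These functions are orthonormal and have disjoint supports. For $\|a\|_\infty\le1$, the function $\tau\sum_la_l\phi_l$ lies in the Hölder ball whenever $\tau d^{r+1/2}\le c(r,L)$.

Let $\psi(t)\in\mathbb R^q$ be an orthonormal basis of $\mathcal V$ that respects the two bands. Let $\mathbf Z_k$ have rows $x_{ik}\psi(t_{ij})^\top$, and put
$$D_k=n^{-1/2}M\mathbf Z_k,\qquad G_{jk}=D_j^\top D_k,\qquad\vartheta_k=\sqrt n\int g_k\psi.$$
Local Legendre expansions give $\sup_t\|\psi(t)\|^2\le Cq$. They also show that the projection remainder of $g_k$ is uniformly $O(q^{-r})$ and orthogonal to $\psi$ and to constants. Let $\mathbf r$ stack these remainders, multiplied by their covariates and summed over $S$. Then
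$$My=D_S\vartheta_S+M\mathbf r+M\varepsilon,\qquad n\|g_k\|_{L_2}^2\le\|\vartheta_k\|^2+Cnq^{-2r},\tag{5}$$
and $nq^{-2r}\asymp\sqrt{q\log p}\asymp n\delta_n^2$.

For $\xi\sim N(0,I_u)$, fixed $v$, $0\le\sigma\le1$ and $1\le x\le u$, Gaussian and chi-square tail bounds (Laurent and Massart, 2000) give
$$\big|\|v+\sigma\xi\|^2-\|v\|^2-\sigma^2u\big|\le4\sqrt x(\sqrt u+\|v\|)\le\tfrac12\|v\|^2+12\sqrt{ux}\tag{6}$$
with probability at least $1-4e^{-x}$.

### Auxiliary Lemmas

**Lemma 1 (Gaussian representation of residuals).** *Let $M'$ project onto a subspace $E$, and let $F,a,W$ be as in Theorem 1. Let $H:E\to E$ be odd and Lipschitz. Suppose its Jacobian is almost everywhere symmetric with spectrum in $[0,1]$. Put $e=(I-H)\{M'(\varepsilon+Fa)\}$. For every convex $K\subset E$, with interior taken in $E$,*
$$\Pr(e\notin\operatorname{int}K)\le2\Pr\{M'(\varepsilon+\sqrt2FW)\notin K\}.$$

*Proof.* Write $a_l=2\Phi(W'_l)-1$ with $W'$ standard Gaussian. This map is odd and 1-Lipschitz. Hence $e=\mathcal T(\varepsilon,W')$ for an odd Lipschitz map $\mathcal T$, and $\mathbb Ee=0$.

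The argument of $H$ has a density on $E$, so the chain rule applies almost surely. Write $\dot H$ for the Jacobian. For $u\in E$,
$$\begin{aligned}\|\nabla\langle u,\mathcal T\rangle\|^2&\le\|(I-\dot H)u\|^2+\|F^\top(I-\dot H)u\|^2\\&\le\|u\|^2-\|\dot Hu\|^2+2\|F^\top u\|^2+2\|F\|_{\rm op}^2\|\dot Hu\|^2\le u^\top\Gamma u,\end{aligned}$$
where $\Gamma=M'(I+2FF^\top)M'$. The second inequality uses $\dot H^2\preceq\dot H$.

We now follow the construction in Song (2026, Lemma 2.4). Realize $(\varepsilon,W')$ as $B_1$ for a Brownian motion $B$. The Clark–Ocone formula gives
$$e=\int_0^1A_t\,dB_t,\qquad A_t=\mathbb E\{D\mathcal T(B_1)\mid\mathcal F_t\}.$$
By Jensen's inequality, $A_tA_t^\top\preceq\Gamma$. With an independent Brownian motion $B'$, set
$$G_\pm=e\pm\int_0^1(\Gamma-A_tA_t^\top)^{1/2}dB'_t.$$
Each is the terminal value of a continuous martingale with quadratic variation $t\Gamma$, and so has law $N(0,\Gamma)$. Since $e=(G_++G_-)/2$, the event $e\notin\operatorname{int}K$ forces one of $G_\pm$ outside $\operatorname{int}K$. The boundary of $K$ is null because $\Gamma$ is nondegenerate on $E$. ∎

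**Lemma 2 (Design concentration).** *Under Assumptions 1 and 3, with probability $1-o(1)$ uniformly over configurations with $|S|\le s$ in the Hölder ball,*
$$\max_{j,k}\|G_{jk}-\Sigma_{jk}I\|_{\rm op}=o(q^{-1/2}),\qquad\max_k\|D_k^\top\mathbf r\|=o(1).$$

*Proof.* Put $\epsilon_n=\sqrt{\log n/n}$. We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986) in the following form. An average of $N$ independent centered variables, whose norms have sub-exponential norm at most $b$, has norm at most $Cb\epsilon_n$ with probability at least $1-n^{-3}$.

Apply this across subjects. Simultaneously over $j,k$ and the columns $v$ of $\bar X$,
$$\|\mathbf Z_j^\top\mathbf Z_k/n-\Sigma_{jk}I\|_F\le Cq\epsilon_n,\qquad\|\mathbf Z_k^\top v/n\|\le C\sqrt q\,\epsilon_n,$$
$$\|\mathbf Z_k^\top\mathbf r/n\|\le Cq^{1/2-r}\epsilon_n,\qquad|v^\top\mathbf r/n|\le Cq^{-r}\epsilon_n.$$
The last three averages are centered by the orthogonality noted before (5).

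Since $p=o(N)$, also $\bar X^\top\bar X/n\succeq I/(2\kappa)$ with probability $1-o(1)$. Therefore
$$\|(I-M)\mathbf Z_k\|_F^2\le Cnpq\epsilon_n^2,\qquad\|(I-M)\mathbf r\|^2\le Cnpq^{-2r}\epsilon_n^2.$$
As $p\le\sqrt n$, the two quantities in the lemma are $O(q\log n/\sqrt n)$ and $O(q^{1/2-r}\log n)$. The claim follows because $q\le Cn^{2/9}$ and $q$ grows polynomially. ∎

### Proof of Theorem 1

The criterion does not involve $\mu$, so take $\mu=0$. On $E=\operatorname{range}(M')$, let $\Psi$ be the lower semicontinuous envelope of
$$f\mapsto\inf\Big\{\sum_{j\ne k}J_j(g_j):\ M\sum_{j\ne k}Z_jg_j=Mf\Big\}.$$
It is convex, even and nonnegative, with $\Psi(0)=0$. Let $H$ be its proximal map, and put $\hat f=H(M'y)$ and $e=M'y-\hat f$.

The map $H$ is odd, 1-Lipschitz, and the gradient of a convex function. It therefore satisfies the conditions of Lemma 1. Moreover, $e\in\partial\Psi(\hat f)$. Since $\Psi$ is invariant along $E\cap\operatorname{col}(\bar X)$, we have $Me=e$.

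The infimum of (1) subject to $g_k=0$ equals $v=\frac12\|e\|^2+\Psi(\hat f)$. For arbitrary $g_1,\dots,g_p$, put $f=M'\sum_{j\ne k}Z_jg_j$. Convexity gives
$$\tfrac12\Big\|M\Big(y-\sum_jZ_jg_j\Big)\Big\|^2\ge\tfrac12\|e\|^2+\langle e,\hat f-f\rangle-\langle e,Z_kg_k\rangle,$$
$$\sum_{j\ne k}J_j(g_j)\ge\Psi(f)\ge\Psi(\hat f)+\langle e,f-\hat f\rangle.$$
Thus the criterion is at least $v+J_k(g_k)-\langle e,Z_kg_k\rangle$.

Suppose $e\in\operatorname{int}(K_k\cap E)$ and $g_k\ne0$. If $M'Z_kg_k=0$, then $\langle e,Z_kg_k\rangle=0<J_k(g_k)$. Otherwise, moving $e$ slightly in the direction $M'Z_kg_k$ shows that $\langle e,Z_kg_k\rangle<J_k(g_k)$. In both cases the criterion exceeds $v$, so no minimizer has $g_k\ne0$. Lemma 1 now proves (4).

For the last assertion, take $M'=M$. Adding $MFW$ does not affect membership in $K_k$, and (2) applies. ∎

### Proof of Theorem 2

Relabel so that $|\Sigma_{12}|=\rho$. Take $d=\lfloor c_1n^{1/(2r+1)}\rfloor$ with $c_1$ small, and define
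$$h_a=\frac1{2\sqrt n}\sum_{l=1}^da_l\phi_l,\qquad g_1=-\Sigma_{12}h_a,\qquad g_2=h_a.\tag{7}$$
All other deviations vanish. Both functions belong to the Hölder ball. For uniform $a$, the event $\|a\|^2\ge d/4$ has probability $1-o(1)$. On it, both norms are at least $\rho\sqrt{d/(16n)}\ge c\rho n^{-r/(2r+1)}$.

Put $w_i=x_{i2}-\Sigma_{12}x_{i1}$, which has variance $1-\rho^2$. The signal equals $Fa$, where column $l$ of $F$ has entries $w_i\phi_l(t_{ij})/(2\sqrt n)$. The columns have disjoint supports. Each squared column norm has mean at most $1/4$ and variance $O(d/n)$. Hence
$$\Pr(\|F\|_{\rm op}^2>1/2)=O(d^2/n)=o(1).$$

For $k\ge3$, let $\tilde x_{ik}$ be the population residual of $x_{ik}$ on $w_i$. Let $\mathcal F$ be generated by the times, the first covariate and these residuals. Then $w$ is independent of $\mathcal F$.

Let $M'$ project off the span $\mathcal U$ of the stacked columns $\mathbf 1,x_1,\tilde x_3,\dots,\tilde x_p$. Both $M'$ and $K_1$ are $\mathcal F$-measurable, the latter by Assumption 2. Integrating (4) over the design gives
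$$\Pr(1\in\widehat S)\le2\Pr\{M'(\varepsilon+\sqrt2FW)\notin K_1\}+o(1).\tag{8}$$

We first remove $FW$. Given $(\mathcal F,W)$, the subject blocks of $\varepsilon+\sqrt2FW$ are independent centered Gaussian vectors. Their covariances are $I+2(1-\rho^2)b_ib_i^\top$, where $b_i=(h_W(t_{ij}))_{j\le m}$. The Kullback–Leibler divergence of this law from $N(0,I_n)$ is at most $\sum_i\|b_i\|^4$, whose expectation is $O(d^2/n)$. By Pinsker's inequality, deleting $\sqrt2FW$ changes (8) by $o(1)$.

We next replace $M'$ by $M$. Let $\mathcal B$ be the $N$-dimensional space of vectors that are constant within subjects. The vectors $M'\varepsilon$ and $M\varepsilon$ have the same component in $\mathcal B^\perp$, which is independent of their remaining components.

Given $\mathcal F$, the direction of $M'w$ is uniform in $\mathcal B\cap\mathcal U^\perp$, a space of dimension $\nu=N-p$. The remaining components are therefore rotation invariant in this space. Their squared norms have laws $\chi^2_\nu$ and $\chi^2_{\nu-1}$. These laws have total variation distance $O(\nu^{-1/2})$, because the second density is unimodal with height $O(\nu^{-1/2})$ and the first is its convolution with $\chi^2_1$.

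Together with (2), this yields
$$\Pr(1\in\widehat S)\le2\Pr(M\varepsilon\notin K_1)+o(1)\le2{\Pr}_0(\widehat S\ne\emptyset)+o(1).$$
The probability on the left averages over $a$. Some fixed $a$ with $\|a\|^2\ge d/4$ therefore satisfies the same bound, up to $o(1)$. Finally, $1-\mathcal R\le2\mathcal R+o(1)$ gives the risk bound. ∎

### Proof of Theorem 3

We use a primal–dual witness argument (Wainwright, 2009), first with the population Gram matrix. Take $x=C_\alpha\log p$, with $C_\alpha$ large enough that the tail bounds below hold for every $k$ with total failure probability at most $\alpha/2$. Constants $C$ do not depend on $C_1$, whereas constants $C'$ may.

**Population problem.** Fix $k$ and a band $b$, and restrict all vectors to that band. Put $A=S\setminus\{k\}$ and $A^+=A\cup\{k\}$. For $j\in A^+$, let
$$z_j=\sum_{l\in S}\Sigma_{jl}\vartheta_l+\xi^0_j,\qquad\xi^0\sim N(0,\Sigma_{A^+A^+}\otimes I).$$
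Let $\tilde\vartheta$ minimize
$$\tfrac12\sum_{j,l\in A}\Sigma_{jl}\langle v_j,v_l\rangle-\sum_{j\in A}\langle z_j,v_j\rangle+\omega_b\sum_{j\in A}\|v_j\|,\tag{9}$$
and put $U_j=z_j-\sum_{l\in A}\Sigma_{jl}\tilde\vartheta_l$. We claim that, for $C_1$ and then $n$ large:

- (i) if $\vartheta_k=0$, then $\|U_k\|<\omega_b-1$;
- (ii) if $\|U_k\|\le\omega_b+1$, then $\|\vartheta_k\|^2\le C'\Delta_b$.

Write $\gamma=\Sigma_{AA}^{-1}\Sigma_{Ak}$ and $\sigma^2=1-\Sigma_{kA}\gamma$. Then $\|\gamma\|_1\le\chi\le s\kappa\rho$, $\sigma^2\ge\kappa^{-1}$, and $1-\sigma^2\le C\rho^2$. Gaussian regression gives a standard Gaussian $\xi'$, independent of $z_A$, with
$$z_k=\gamma^\top z_A+\sigma^2\vartheta_k+\sigma\xi',\qquad U_k=\gamma^\top U_A+\sigma^2\vartheta_k+\sigma\xi'.\tag{10}$$
We will also use $\sqrt x\,\omega_b\le C\Delta_b$, which holds for large $n$.

**First band.** The KKT conditions give $\|\gamma^\top U_A\|\le\chi\omega_1$. Apply (6) to (10), conditionally on $z_A$. If $\vartheta_k=0$, then
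$$\|U_k\|^2\le\chi^2\omega_1^2+q_1+C\sqrt x\,\omega_1\le q_1+\{(1-\eta)C_1+C\}\Delta_1.$$
Since $(\omega_1-1)^2\ge q_1+(C_1-C)\Delta_1$, claim (i) follows for large $C_1$.

In general, (6) gives
$$\|U_k\|^2\ge q_1+\tfrac12\|\gamma^\top U_A+\sigma^2\vartheta_k\|^2-C\Delta_1.$$
Together with $\chi^2\omega_1^2\le C'\Delta_1$, this proves (ii).

**Second band.** Smoothness gives $\|\vartheta_j\|^2\le Cnq_1^{-2r}\le Cq_1$ for every $j\in S$. Put $\Lambda=q_1+\sqrt{q_2x}$, which is $o(q_2)$. By (6), $\|z_j\|^2\le q_2+C\Lambda$ for $j\in A$. As $\omega_2\ge\sqrt{q_2}$, it follows that $(\|z_j\|-\omega_2)_+\le C\Lambda/\sqrt{q_2}$.

Comparing (9) at $\tilde\vartheta$ and at zero gives
$$\frac1{2\kappa}\|\tilde\vartheta\|^2\le\sum_{j\in A}(\|z_j\|-\omega_2)_+\|\tilde\vartheta_j\|.$$
Hence $f=\sum_{j\in A}\Sigma_{kj}\tilde\vartheta_j$ satisfies $\|f\|\le C\rho\Lambda/\sqrt{q_2}$. This vector is independent of $\xi'$. Therefore
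$$\|f\|^2+|\langle\gamma^\top z_A,f\rangle|\le C\rho^2\Lambda\le C\Delta_2,\qquad|\langle\xi',f\rangle|\le C\sqrt x\,\|f\|\le C\Delta_2.$$
Since $U_k=z_k-f$, equation (10) yields
$$\big|\|U_k\|^2-\|z_k\|^2\big|\le C\Delta_2+C\|\vartheta_k\|\sqrt{\Delta_2}.$$

The mean of $z_k$ differs from $\vartheta_k$ by a vector of squared norm at most $C\rho^2q_1$. Another application of (6) gives
$$c\|\vartheta_k\|^2-C\Delta_2\le\|U_k\|^2-q_2\le C\|\vartheta_k\|^2+C\Delta_2.$$
This proves (i) and (ii).

**Transfer to the observed design.** Condition on a design satisfying Lemma 2, and treat the two bands together. Let $\hat\vartheta$ minimize the actual criterion among vectors supported on $S$. Put
$$\hat U_j=D_j^\top(My-D_S\hat\vartheta),\qquad\xi_j=D_j^\top\varepsilon.$$
With probability $1-o(1)$, $\max_j\|\xi_j\|\le C\sqrt q$. The KKT conditions bound $\|\hat U_j\|$ by $\omega_1+\omega_2$ on $S$. Thus (5) gives $\|\hat\vartheta-\vartheta_S\|\le C'\sqrt q$.

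For each $k$, define
$$\xi^0=(\Sigma_{A^+A^+}\otimes I)^{1/2}G_{A^+A^+}^{-1/2}\xi_{A^+}.$$
It has the law required in the population problem. By Lemma 2, it differs from $\xi_{A^+}$ by $o(1)$. This coupling depends on $k$, which does not affect the union bound. Lemma 2 also gives
$$\hat U_{A^+}=z_{A^+}-(\Sigma_{A^+S}\otimes I)\hat\vartheta+\zeta,\qquad\|\zeta\|=o(1),$$
uniformly in $k$.

Suppose $\hat\vartheta_k=0$, which includes every $k\notin S$. In each band, $\hat\vartheta_A$ then satisfies the KKT conditions of (9) with $z_A$ replaced by $z_A+\zeta_A$. Strong convexity gives $\|\hat\vartheta_A-\tilde\vartheta\|\le\kappa\|\zeta\|$. Hence $\|\hat U_k-U_k\|=o(1)$.

For $k\notin S$, claim (i) gives strict dual feasibility in both bands. Because $G_{SS}$ is positive definite, $\hat\vartheta$ extended by zeros is the unique global minimizer.

If some $k\in S$ had $\hat\vartheta_k=0$, its KKT conditions and (ii) would give $\|\vartheta_k\|^2\le C'(\Delta_1+\Delta_2)$. By (5),
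$$\|g_k\|_{L_2}^2\le C'\{\rho^2n^{-2r/(2r+1)}+\delta_n^2\}.$$
This contradicts the signal condition when its constant is large enough. ∎

### Proof of Proposition 1

**Lower bound.** Take $d=q$ and $\tau=c_1d^{-r-1/2}$. Choose one index $k$ uniformly, and set $g_k=\tau\sum_la_l\phi_l$ with independent random signs. Its norm is of order $c_1\delta_n$. Also $dn^2\tau^4\le\epsilon\log p$, where $\epsilon\le1/2$ can be made arbitrarily small through $c_1$.

Given the design, the likelihood ratio against $S=\emptyset$ has second moment
$$p^{-2}\sum_{j,k}\prod_{l=1}^d\cosh(n\tau^2\hat\Sigma^{(l)}_{jk}),\qquad\hat\Sigma^{(l)}_{jk}=n^{-1}\sum_{i,u}x_{ij}x_{ik}\phi_l(t_{iu})^2.$$
Bernstein's inequality gives $\max|\hat\Sigma^{(l)}_{jk}-\Sigma_{jk}|\le Cq\epsilon_n$ with probability $1-o(1)$. Use $\cosh u\le e^{u^2/2}$, convexity of $u\mapsto p^{\epsilon u}$, and $\sum_{j,k}\Sigma_{jk}^2\le\kappa^2p$. The second moment is then at most
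$$(1+o(1))\,p^{-2}\sum_{j,k}p^{\epsilon\Sigma_{jk}^2}\le(1+o(1))\Big\{1+\kappa^2\frac{p^\epsilon-1}p\Big\}\le1+\kappa^2\epsilon+o(1).$$
For small $\epsilon$, the total variation distance is below $1/3$. Every procedure therefore has risk at least $1/3$.

**Upper bound.** Let $P_A$ project onto the columns of $D_A$, and put $\Delta=\sqrt{q\log p}$. Maximize $\|P_Ay\|^2-|A|(q+C_1\Delta)$ over $|A|\le s$. We have
$$\|P_Ay\|^2-\|P_Sy\|^2=\|(P_{A\cup S}-P_S)y\|^2-\|(P_{A\cup S}-P_A)y\|^2.$$
By Lemma 2, the two projections on the right have ranks $q|A\setminus S|$ and $q|S\setminus A|$. The first projected mean is $o(1)$. The second has squared norm at least $c\sum_{k\in S\setminus A}\|\vartheta_k\|^2-1$.

Apply (6) with $x=C\log p$ and take a union bound over $A$. With probability at least $4/5$, the criterion at every $A$ exceeds that at $S$ by at most
$$C\Delta-C_1\Delta|A\setminus S|+\sum_{k\in S\setminus A}(C_1\Delta-c\|\vartheta_k\|^2).$$
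This is negative for $A\ne S$ if $C_1>C$ and $c\min_{k\in S}\|\vartheta_k\|^2\ge2C_1\Delta$. Equation (5) completes the proof. ∎

### Proof of Theorem 4

In the balanced design,
$$\langle Z_jg,Z_kh\rangle=(p+1)\Sigma_{jk}\sum_{l=1}^Tg(t_l)h(t_l),\qquad\langle\mathbf 1,Z_kg\rangle=0,$$
where $t_l=(l-\frac12)/T$. Thus $M$ acts on $Z_kg$ by subtracting the grid average of $g$. The criterion splits into orthogonal problems for the $s$ pairs and the $p-2s$ remaining covariates.

Give each pair the signal (7), with independent uniform vectors $a$. The data in the separate problems are then independent. Consider the first pair; the others are identical. Since $d/T\to0$, its matrix $F$ satisfies $\|F\|_{\rm op}^2\le\frac14+o(1)$. The displayed identity also gives $F^\top MZ_1g=0$ for every $g$.

**Part (a).** For one common penalty, $\pi=\Pr(M\varepsilon\notin K_k)$ does not depend on $k$. By Theorem 1, the first member of each pair can be selected with probability at most $2\pi$. Each remaining covariate can be excluded with probability at most $1-\pi$. Exact recovery therefore has probability at most
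$$(2\pi)^s(1-\pi)^{p-2s}\le(2\pi)^se^{-\pi(p-2s)}\le\{s/(p-2s)\}^s.$$

**Part (b).** Fix a spline space and a roughness parameter. Let $D_k$ now denote the profiled spline blocks, with $q\le T-1$ columns. Write the penalty as $\lambda\|\theta\|+\theta^\top\Omega'\theta$, where $\Omega'\succeq0$. Excluding all inactive covariates requires
$$\lambda\ge\lambda_*:=\max_{k>2s}\|D_k^\top\varepsilon\|.$$

Let $\tilde\theta$ solve the first pair's problem with $\theta_1=0$. The pair problem is strictly convex, so selecting covariate 1 requires $\|D_1^\top(y-D_2\tilde\theta)\|>\lambda$. Either $\tilde\theta=0$, or
$$\tilde\theta=(D_2^\top D_2+2\Omega'+\nu I)^{-1}D_2^\top y\quad\text{for some }\nu>0.$$

Diagonalize $D_2^\top D_2+2\Omega'=\sum_l\sigma_lv_lv_l^\top$, with $\sigma_1\ge\dots\ge\sigma_q>0$. The factors $\sigma_l/(\sigma_l+\nu)$ are nonincreasing and lie in $[0,1]$. Hence $D_2\tilde\theta$ is a convex combination of the vectors $H_jy$, where
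$$H_j=D_2\Big(\sum_{l\le j}\sigma_l^{-1}v_lv_l^\top\Big)D_2^\top,\qquad j=0,\dots,q.$$
These matrices do not depend on $\lambda$ or $y$, and $0\preceq H_j\preceq I$.

Exact recovery at any $\lambda$ therefore requires
$$V:=\max_j\|D_1^\top(I-H_j)y\|>\lambda_*,$$
together with the corresponding event in every other pair. Let $Q(u)=\Pr(\|D_1^\top\varepsilon\|>u)$. Lemma 1, the identity $D_1^\top F=0$, and a union bound over $j$ give $\Pr(V>u)\le2TQ(u)$.

The variable $Q(\lambda_*)$ is the minimum of $p-2s$ independent uniform variables, and it is independent of the pairs. The probability of recovery anywhere on the path is thus at most
$$(2T)^s\,\mathbb E\,Q(\lambda_*)^s=(2T)^s\binom{p-s}{s}^{-1}\le\{2sT/(p-s)\}^s.$$

In both parts, sum over the $L_n$ choices. For large $n$, all $s$ prior vectors satisfy $\|a\|^2\ge d/4$ with probability at least $1/2$. Some fixed configuration on this event therefore has recovery probability at most twice the resulting bound. ∎
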